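# Designing Transportable Experiments Optimally in Every Dimension and at Every Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to randomize a source sample when the goal is the average treatment effect on a target population. Phan, Arbour, Dimmery and Rao (2021) proposed Target Balance, which rerandomizes on importance-weighted covariates. With one covariate, they proved it optimal among rules with a given acceptance probability. With several, they proved it asymptotically no worse than balancing the unweighted covariates.

We determine the optimum over all rules for any sample size $n$, any number of covariates $d$, and any acceptance probability $p$ bounded away from one. The minimax fraction of covariate-driven variance left by rerandomization is $v_{d,p}+O(h)$, where $v_{d,p}$ is the usual chi-square factor and $h$ is the largest leverage. The implied constant does not depend on $n$, $d$, the weights, or how small $p$ is, and the order $h$ is sharp. A quadratic criterion attains the optimum, while the Mahalanobis criterion can miss it by an unbounded amount. The proof rests on a dimension-free comparison between quadratic forms in random assignments and in Gaussian vectors.

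## 1 Introduction

The people enrolled in an experiment often differ from the people whom its conclusions will affect. Importance weights correct for this difference, at a cost in variance. Phan et al. (2021) showed that part of the cost can be recovered at the design stage, by redrawing the assignment until the weighted covariates are balanced.

Their finite-sample optimality theorem for this procedure concerns a single covariate. For $d>1$, their comparison with unweighted balance fixes $d$ and $p$, assumes eighth moments, and lets $n\to\infty$. Their supplement optimizes the variance on average over the unknown regression coefficient and leaves the worst case open. Limit theorems are least informative when there are many covariates, a strict balance condition, or a few large weights. We give a finite-sample theory that covers these situations.

**Contributions.** Write $v=v_{d,p}$, and let $h$ be the largest leverage of the weighted covariates.

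- In Section 3 we define Minimax Target Balance, which is exactly minimax among rules with acceptance probability $p$.
- In Section 5.2.1 we show that it leaves at most a fraction $v+Ch$ of the covariate-driven variance, for every regression coefficient at once. No rule can guarantee less than $v-Ch$ (Theorem 1). More generally, we identify the whole frontier of attainable covariance matrices to the same accuracy (Theorem 2).
- In Section 5.2.2 we compare the original Target Balance with Source Balance in finite samples, without moment conditions on the covariates or weights (Theorem 3).
- In Section 6 we show that the order $h$ is sharp on both sides, and that Theorem 1 fails for the Mahalanobis criterion.

## 2 Problem Setting

We observe covariates $x_1,\dots,x_n\in\mathbb R^d$, written collectively as $\mathbf x$, from a source density $p_S$. The sample size $n$ is even. The estimand is $\tau^T=\mathbb E^T[Y^1-Y^0]$, the average effect under a target density $p_T$. We work in the model of Phan et al.

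**Assumption 1.** The law of $(Y^0,Y^1)$ given the covariates is the same in both populations. The target is absolutely continuous with respect to the source, and the weights $w_i=p_T(x_i)/p_S(x_i)$ are known.

**Assumption 2.** $Y_i^a=\beta_a^Tx_i+\mathcal E_i^a$ for $a\in\{0,1\}$. Given $\mathbf x$, the errors are independent across units, with mean zero and finite variances $\sigma_{a,i}^2$.

Under complete randomization, $Z$ is uniform on the vectors in $\{-1,1\}^n$ that sum to zero, and $Z_i=1$ means treatment. With $Y_i^*$ the observed outcome and $\tilde x_i=w_ix_i$, put
$$
\hat\tau=\frac2n\sum_iZ_iw_iY_i^*,\qquad V=\frac2n\sum_iZ_i\tilde x_i,\qquad B=\operatorname{Cov}(V)^{-1/2}V,\qquad \beta=\frac{\beta_0+\beta_1}2 .
$$
We condition on $\mathbf x$ unless stated otherwise. We assume that $\operatorname{Cov}(V)$ is nonsingular; if it is not, restrict to its range and replace $d$ by its rank.

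Let $P$ be the orthogonal projection onto the column space of the centered matrix of weighted covariates. The largest leverage is
$$h=\max_iP_{ii}\in[d/n,1].$$
If $a$ is the $p$-quantile of $\chi^2_d$, define
$$v=v_{d,p}=\tfrac1d\,\mathbb E[\chi^2_d\mid\chi_d^2\le a]=\mathbb P(\chi^2_{d+2}\le a)/p .$$

**Convention.** Fix $\alpha_0\in(0,1)$. Throughout, $0<p\le1-\alpha_0$. The positive constants $C,c$ may change from line to line and depend only on $\alpha_0$. In particular they are absolute for $p\le1/2$.

## 3 Designing for Transportation

A *rule* is a function $\rho(z)\in[0,1]$ with $\rho(z)=\rho(-z)$. It may depend on the covariates and weights in any way. We draw $Z$, accept it with probability $\rho(Z)$, and repeat until acceptance. A subscript $\rho$ refers to the accepted assignment.

Let $\mathcal R_p$ be the set of rules with $\mathbb E\rho(Z)=p$. Multiplying a rule by a constant does not change the design. Hence $\mathcal R_p$ also represents every rule whose acceptance probability exceeds $p$.

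A *threshold rule* for a statistic $U$ equals $1$ on $\{U<a\}$ and $0$ on $\{U>a\}$, for some $a$. Its values on $\{U=a\}$ are part of its specification. Target Balance $\phi_T\in\mathcal R_p$ is a threshold rule for $|B|^2$. Source Balance $\phi_S\in\mathcal R_p$ is defined in the same way with all weights replaced by one.

**Definition 1 (Minimax Target Balance).** Minimax Target Balance is a rule $\phi_*$ that minimizes $\lambda_{\max}(\operatorname{Cov}_\rho B)$ over $\mathcal R_p$.

This is a finite convex program. To describe its solution, let $T_p(U)$ be the mean of the lowest $p$-fraction of an integrable random variable $U$:
$$
T_p(U)=\min_{0\le\rho\le1,\ \mathbb E\rho=p}\frac{\mathbb E[\rho U]}p=\sup_{t\in\mathbb R}\Big\{t-\frac{\mathbb E(t-U)_+}p\Big\}.\tag{1}
$$
The minimizers are exactly the threshold rules for $U$, and the supremum is attained at a $p$-quantile (see Rockafellar and Uryasev, 2000). Theorem 1 shows that $\phi_*$ has the following form.

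1. Choose $M_*$ maximizing the concave function $M\mapsto T_p(B^TMB)$ over $M\succeq0$ with $\operatorname{tr}M=1$.
2. Rerandomize with a threshold rule for $B^TM_*B$, breaking ties as $\phi_*$ prescribes.

## 4 Related Work

Our results draw on three lines of research.

**Generalization.** Pearl and Bareinboim (2011) study when effects can be transported, and Stuart et al. (2011) develop weighting methods. Dang, Pham and Nguyen (2026) choose sampling and treatment proportions with a target in mind. The closest work is Phan et al. (2021), from whom we take the model, the estimator, and the idea of balancing $w_ix_i$.

**Experimental design.** Morgan and Rubin (2012) derived the factor $v_{d,p}$ under normality, and Li, Ding and Rubin (2018) justified it asymptotically. Wang and Li (2022) let $d$ grow and $p$ shrink, using a Berry–Esseen error that must be small relative to $p$.

Optimal criteria have been studied in the Gaussian limit by Liu et al. (2025), Han and Deng (2026), and Schindl and Branson (2024). The last of these compares quadratic criteria as $n\to\infty$ and $p\to0$. Kallus (2018, 2021) formulated minimax design as an eigenvalue minimization and showed that ordinary rerandomization need not solve it. Definition 1 adds an acceptance constraint to his formulation. The resulting duality is routine, and our contribution is the value of the program.

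Harshaw et al. (2024) obtain a variance ratio of order $h$ from the Gram–Schmidt walk of Bansal et al. (2018), with no constraint on acceptance probability. Guo, Spielman and Zhang (2026) obtain subgaussian balance from an Ising model. We use the Gram–Schmidt walk in one lemma.

**Quadratic forms and counts of balanced assignments.** Bentkus and Götze (1996), Götze and Zaitsev (2014), and Fang, Liu and Shao (2023) prove $1/n$ rates for distribution functions of quadratic forms of independent sums. They require $d\ge5$, and their constants depend on the dimension or the distribution. We compare the smoother functional $T_p$, and obtain a bound that is uniform in the dimension and in the depth of the lower tail.

Akbas and Sra (2026, Theorem 1.1) and Ercan (2026, Theorem 1.1) count balanced signings under hard norm constraints, at an entropy cost proportional to the total squared norm of the summands. Recovering $v_{d,p}$ requires a log-determinant cost with its exact coefficient, which Lemma B.4 supplies.

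## 5 Analysis

Section 5.1 records unbiasedness, and Section 5.2 contains the variance results. Proofs are in the supplement.

### 5.1 Expectation

By symmetry, each unit is treated with probability $1/2$ under every rule. Given the covariates and potential outcomes, $\hat\tau$ therefore has mean $n^{-1}\sum_iw_i(Y_i^1-Y_i^0)$. By Assumption 1 its overall mean is $\tau^T$. This is the argument of Theorem 1 of Phan et al., and it covers all rules considered here.

### 5.2 Variance

As in Phan et al., only one term of the variance depends on the rule.

**Lemma 1.** For every rule $\rho$,
$$\operatorname{var}_\rho(\hat\tau\mid\mathbf x)=\beta^T\operatorname{Cov}_\rho(V)\beta+\frac2{n^2}\sum_iw_i^2(\sigma_{0,i}^2+\sigma_{1,i}^2).$$

For $\beta\neq0$, we therefore measure a rule by the fraction of the first term that it leaves:
$$R_\rho(\beta)=\frac{\beta^T\operatorname{Cov}_\rho(V)\beta}{\beta^T\operatorname{Cov}(V)\beta}.$$

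#### 5.2.1 Finite Sample Size Optimality for $d\ge1$

**Theorem 1.** For all $n$, $d$, covariates and weights, and all $0<p\le1-\alpha_0$:

(a) The rule $\phi_*$ minimizes $\max_\beta R_\rho(\beta)$ over $\mathcal R_p$, and it is a threshold rule for $B^TM_*B$. For every $\beta$,
$$R_{\phi_*}(\beta)\le\min\{1,\ v_{d,p}+Ch\}.$$

(b) Every rule $\rho$ with acceptance probability at least $p$ satisfies
$$\max_\beta R_\rho(\beta)\ \ge\ \tfrac1d\operatorname{tr}\operatorname{Cov}_\rho(B)\ \ge\ v_{d,p}-Ch .$$

For $d=1$, $\phi_*$ is Target Balance. We then recover the optimality theorem of Phan et al. and also evaluate the optimum. When the leverages are comparable, the error is $O(d/n)$, even if $p$ is exponentially small in $n$.

Theorem 1 follows from a general comparison. A *Gaussian rule* for a centered Gaussian vector $G$ is an even measurable function $\psi$ with values in $[0,1]$ and $\mathbb E\psi(G)=p$. We write $\operatorname{Cov}_\psi G=\mathbb E[\psi(G)GG^T]/p$.

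**Theorem 2.** Let $u_1,\dots,u_n$ be vectors in any dimension, with $|u_i|\le1$ and $\sum_iu_i=0$. Let $S=\sum_iZ_iu_i$ and $G\sim N(0,\operatorname{Cov}S)$.

(a) For every $M\succeq0$,
$$\big|T_p(S^TMS)-T_p(G^TMG)\big|\le C\operatorname{tr}M .$$

(b) For every Gaussian rule $\psi$ there is $\rho\in\mathcal R_p$ with $\operatorname{Cov}_\rho S\preceq\operatorname{Cov}_\psi G+CI$. For every $\rho\in\mathcal R_p$ there is a Gaussian rule $\psi$ with $\operatorname{Cov}_\psi G\preceq\operatorname{Cov}_\rho S+CI$.

To prove (a), we bound the ratio of the Laplace transforms of the two quadratic forms. Fourier analysis gives an upper bound on a complex half-plane, and an entropy estimate gives a lower bound on the real axis. The maximum principle and a contour integral then convert these into lower-tail estimates without logarithmic losses.

Theorem 2 also applies to the unstandardized vector $V$. It shows that $\min_\rho\lambda_{\max}(\operatorname{Cov}_\rho V)$, the quantity left open in Appendix A of Phan et al., equals its Gaussian counterpart up to $Cn^{-2}\max_i|\tilde x_i|^2$.

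Since the dimension is unrestricted, we can even give each unit its own coordinate. This yields a guarantee without a linear model.

**Corollary 1.** Let $P^\perp=I-\mathbf 1\mathbf 1^T/n-P$. There is one rule $\rho\in\mathcal R_p$ such that, for all potential outcomes $\mathbf y$, with $\tilde c_i=w_i(y_i^0+y_i^1)/2$,
$$\operatorname{var}_\rho(\hat\tau\mid\mathbf x,\mathbf y)\le\frac4{n^2}\Big[(v+Ch)\,|P\tilde c|^2+C\,|P^\perp\tilde c|^2\Big].$$

#### 5.2.2 Finite Sample Size Comparison with Source Balance

**Theorem 3.** (a) For every $\rho\in\mathcal R_p$, including Source Balance, there are a nonzero $M\succeq0$ and a threshold rule $\phi\in\mathcal R_p$ for $B^TMB$ such that $R_\phi(\beta)\le R_\rho(\beta)$ for all $\beta$.

(b) Suppose the centered unweighted covariates also have rank $d$, and let $h_S$ be their largest leverage. Then, for every $\beta$,
$$R_{\phi_T}(\beta)\le v+C\big(\sqrt{vdh}+dh\big),\qquad R_{\phi_S}(\beta)\ge v-C\big(\sqrt{vdh_S}+h\big).$$

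For example, suppose $d$ is fixed, the units are i.i.d., and $x_i$ and $\tilde x_i$ have finite nonsingular covariance matrices. Then $h,h_S\to0$ almost surely, so
$$\limsup_{n\to\infty}\ \sup_{p\le1-\alpha_0}\ \sup_\beta\ \big(R_{\phi_T}(\beta)-R_{\phi_S}(\beta)\big)\le0\quad\text{almost surely}.$$
Thus second moments suffice, uniformly in $p$. This statement concerns actual variances given $\mathbf x$. The eighth-moment theorem of Phan et al. concerns variances of limit laws given $\mathbf x$ and $\mathbf y$.

## 6 Examples

Take $d+1$ strata of $m\ge2$ units each, with $n=(d+1)m$ even. Let $\tilde x_i$ consist of the indicators of the first $d$ strata. Then $h=d/n$.

**Proposition 1.** (a) If $m$ is odd and $p\le(h/8)^{d/2}$, then $\max_\beta R_{\phi_*}(\beta)\ge v+h/2$.

(b) If $m$ is even and $p=(2m)^{-d/2}$, then $\max_\beta R_{\phi_*}(\beta)\le v-h/6$.

(c) Let $m$ be odd, $d=m^2$ and $p=2/\binom n{n/2}$. After an arbitrarily small perturbation of the covariates,
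$$\max_\beta R_{\phi_T}(\beta)\ge m/2,\qquad \max_\beta R_{\phi_*}(\beta)\le C/m .$$

Parts (a) and (b) show that the error in Theorem 1 has the right order. Part (c) shows that, with several covariates, Target Balance can be much worse than complete randomization even as $h\to0$.

## 7 Conclusion

The Gaussian variance-reduction formula describes the best possible rerandomization in every finite sample, up to an error of the order of the largest leverage. Attaining it can require replacing the Mahalanobis metric by one fitted to the weighted covariates. We have not optimized the constant or bounded the cost of computing this metric. Our results assume equal group sizes and a rejection probability bounded away from zero.

---

# Supplement

Section A derives all other results from Theorem 2(a). Section B estimates Laplace transforms, Section C inverts these estimates, and Section D completes the proof of Theorem 2(a). We write $|x|_M^2=x^TMx$ and $\mathrm i=\sqrt{-1}$. Symbols introduced inside a proof are local to it.

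## A Proofs of Sections 5 and 6

**Proof of Lemma 1.** With $\mathcal E_i^*$ the observed error,
$$\hat\tau=\beta^TV+\frac1n\sum_i(\beta_1-\beta_0)^T\tilde x_i+\frac2n\sum_iZ_iw_i\mathcal E_i^* .$$
The middle term is fixed. Given $Z$, the last term is a sum of independent centered variables. Each unit receives each arm with probability $1/2$, which gives the formula. ∎

**Proof of Theorem 2(b).** The matrices $\operatorname{Cov}_\rho S=\mathbb E[\rho SS^T]/p$ with $\rho\in\mathcal R_p$ form a compact convex set. A minimizer in (1) for an even statistic can be symmetrized. So, for every symmetric matrix $K$, the minimax theorem gives
$$
\min_{\rho\in\mathcal R_p}\lambda_{\max}(\operatorname{Cov}_\rho S-K)=\max_{M\succeq0,\ \operatorname{tr}M=1}\big\{T_p(S^TMS)-\operatorname{tr}(MK)\big\}.\tag{2}
$$
Any minimizer and any maximizer form a saddle point. Hence every minimizer is a threshold rule for $S^TMS$, for every maximizing $M$.

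Take $K=\operatorname{Cov}_\psi G$. Then $\operatorname{tr}(MK)\ge T_p(G^TMG)$, so the right side of (2) is at most $C$ by part (a). The matrices $\operatorname{Cov}_\psi G$ also form a compact convex set, by weak-* compactness of the Gaussian rules. Exchanging the roles of $S$ and $G$ proves the second assertion. ∎

**Proof of Theorem 1.** We have $B=\sqrt{(n-1)/n}\,U^TZ$, where $U$ has orthonormal columns and $UU^T=P$. Thus $B=\sum_iZ_ib_i$ with $\sum_ib_i=0$, $|b_i|^2\le h$ and $\operatorname{Cov}B=I$. Also $R_\rho(\beta)=\theta^T\operatorname{Cov}_\rho(B)\theta$, where $\theta$ is the unit vector along $\operatorname{Cov}(V)^{1/2}\beta$. So $\phi_*$ is minimax, and (2) with $K=0$ gives its form.

Let $g\sim N(0,I_d)$. By rotational symmetry, the threshold rule for $|g|^2$ produces covariance $vI$. Theorem 2(b), applied to $b_i/\sqrt h$, gives a rule with $\operatorname{Cov}_\rho B\preceq(v+Ch)I$. The constant rule gives covariance $I$. This proves (a).

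For (b), Theorem 2(a) gives $\operatorname{tr}\operatorname{Cov}_\rho B\ge T_p(|B|^2)\ge dv-Cdh$. ∎

**Proof of Corollary 1.** Given the outcomes, $\hat\tau$ equals $(2/n)\tilde c^TZ$ plus a constant. Apply Theorem 2(b) to $u_i=(h^{-1/2}P+P^\perp)e_i/\sqrt2\in\mathbb R^n$, with $\psi$ the threshold rule for $|PG|^2$. Undoing the linear map gives
$$\operatorname{Cov}_\rho Z\preceq\tfrac n{n-1}(vP+P^\perp)+2C(hP+P^\perp).$$
Finally, $1/(n-1)\le2h$. ∎

**Proof of Theorem 3.** For (a), use (2) for $B$ with $K=\operatorname{Cov}_\rho B$. The minimum is at most zero, and a minimizer is a threshold rule.

For (b), let $\theta$ be the unit vector corresponding to $\beta$, let $g\sim N(0,I_d)$, and let $\eta>-1$. A centered ball has the largest standard Gaussian measure among sets of its volume. Hence $|g|^2+\eta(\theta^Tg)^2$ stochastically dominates $(1+\eta)^{1/d}|g|^2$, and
$$T_p\big(|g|^2+\eta(\theta^Tg)^2\big)\ge dv(1+\eta)^{1/d}\ge dv+v\log(1+\eta).\tag{3}$$

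Using $\phi_T$ as a candidate in (1), for $0<y\le1/2$ we have
$$T_p\big(|B|^2-y(\theta^TB)^2\big)\le T_p(|B|^2)-yR_{\phi_T}(\beta).$$
Theorem 2(a), (3), and $-\log(1-y)\le y+y^2$ give $R_{\phi_T}(\beta)\le v+vy+Cdh/y$. Take $y=\min\{1/2,\sqrt{dh/v}\}$.

Next let $B_S$ be the unweighted version of $B$. For $\eta>0$,
$$T_p\big(|B_S|^2+\eta(\theta^TB)^2\big)\le T_p(|B_S|^2)+\eta R_{\phi_S}(\beta)\le dv+Cdh_S+\eta R_{\phi_S}(\beta).$$
Apply Theorem 2(a) to $\big(B_S/\sqrt{2h_S},\ \theta^TB/\sqrt{2h}\big)$. The left side is then within $C(dh_S+\eta h)$ of its Gaussian counterpart.

That counterpart is a form in $d+1$ standard Gaussians. It has $d-1$ eigenvalues equal to one, and two nonnegative eigenvalues with sum $1+\eta$. By (1), $T_p$ is concave and symmetric in these two eigenvalues. It is therefore smallest at $(1+\eta,0)$, where (3) applies. Thus
$$R_{\phi_S}(\beta)\ge v-v\eta/2-Cdh_S/\eta-Ch .$$
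Take $\eta=\sqrt{dh_S/v}$. ∎

**Proof of Proposition 1.** We first show that
$$p^{2/d}/e\le v\le4p^{2/d}.$$
The law of $g$ given $|g|^2\le a$ has density at most $(2\pi)^{-d/2}/p$ and entropy at most $\frac d2\log(2\pi ev)$. This gives the lower bound. The upper bound follows from $v\le\min\{1,a/d\}$ and $\mathbb P(g_1^2\le a/d)\le p^{1/d}$.

If $S_j$ is the sum of the signs in stratum $j$, then $|B|^2=\frac{n-1}{nm}\sum_{j=1}^{d+1}S_j^2$.

(a) Every $S_j$ is odd, so $|B|^2\ge d/m\ge dh$ for every assignment. Thus $\max_\beta R_\rho(\beta)\ge h$ for every rule, while $v\le h/2$.

(b) We have
$$\mathbb P(B=0)=\binom m{m/2}^{d+1}\Big/\binom n{n/2}\ge(2m)^{-(d+1)/2}\sqrt n\ge p .$$
So the minimax value is zero, while $v\ge1/(2em)\ge h/6$.

(c) For balanced $z\ne\pm z'$, the difference $z^TPz-z'^TPz'$ is a rational function of the covariates. It is nonzero when the range of $P$ contains $z$ but not $z'$, which is possible because $d\le n-2$. So a generic small perturbation makes the minimizer of $|B|^2$ unique up to sign, while keeping $h\le1/m$ and $\min|B|^2\ge d/(2m)$.

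Target Balance then accepts only this pair. Its covariance has rank one and trace at least $m/2$. On the other hand $v\le4\cdot2^{-m}$, and Theorem 1 gives the bound for $\phi_*$. ∎

## B Laplace Transform Estimates for Theorem 2

Let $\Sigma=\sum_iu_iu_i^T$ and $\varepsilon=\operatorname{tr}M$. We may assume $\Sigma\ne0$ and, by continuity, $M\succ0$. We have $\operatorname{Cov}S=\frac n{n-1}\Sigma$ and $\operatorname{tr}(M\Sigma)\le n\varepsilon$. Replacing the covariance of $G$ by $\Sigma$ therefore changes $T_p(G^TMG)$ by at most $2\varepsilon$. **From now on $G\sim N(0,\Sigma)$.**

Put $Q_S=|S|_M^2/2$ and $Q_G=|G|^2_M/2$, and let $\mu_j\ge0$ be the eigenvalues of $M\Sigma$. For $\operatorname{Re}s>0$, define
$$r(s)=\frac{\mathbb Ee^{-sQ_S}}{\mathbb Ee^{-sQ_G}},\qquad\text{where}\quad \mathbb Ee^{-sQ_G}=\prod_j(1+s\mu_j)^{-1/2}.$$
All constants in this section are absolute.

Let $W_1,W_2,\dots$ be independent, equal to $\pm6$ with probability $1/72$ each and to $0$ otherwise. Their characteristic function is $\varphi(x)=1-\sin^2(3x)/18>0$.

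**Lemma B.1.** For real $x,y$, we have $|\cos(x+\mathrm iy)|\le e^{y^2/2}\varphi(x)$.

*Proof.* Put $b=\sin^2x$ and $q=1-e^{-y^2}$. Comparing power series gives $e^{y^2}-\cosh^2y\ge(e^{y^2}-1-y^2)/3$. Differentiation shows that $1-(1+t)e^{-t}\ge(1-e^{-t})^2/2$ for $t\ge0$. Since $|\cos(x+\mathrm iy)|^2=\cosh^2y-b$,
$$1-e^{-y^2}|\cos(x+\mathrm iy)|^2\ge q^2/6+b(1-q).$$
The right side is at least $b-3b^2/2$ when $b\le1/3$, and at least $1/6$ when $b\ge1/3$. In both cases it is at least $b(1-4b/3)^2=\sin^2(3x)/9\ge1-\varphi(x)^2$. ∎

**Lemma B.2.** If $|a_i|^2\le2$, $\Sigma_m=\sum_{i\le m}a_ia_i^T$ and $\Gamma\succ0$, then
$$\mathbb E\exp\Big(-\tfrac12\Big|\sum_{i\le m}W_ia_i\Big|_\Gamma^2\Big)\le e^{C\operatorname{tr}\Gamma}\det(I+\Gamma\Sigma_m)^{-1/2}.$$

*Proof.* First suppose $\Gamma\preceq I/144$. We use induction on $m$ with $C=324$; the case $m=0$ is trivial. Let $a=a_m$ and
$$q=36a^T\Gamma a\le\tfrac12,\qquad q'=36a^T(\Gamma^{-1}+\Sigma_{m-1})^{-1}a\le q,\qquad\Gamma'=\Gamma-36\Gamma aa^T\Gamma\succ0 .$$
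Since $\cosh t\le e^{t^2/2}$, the average of $\exp(-\frac12|y\pm6a|_\Gamma^2)$ over the two signs is at most $e^{-q/2}\exp(-\frac12|y|^2_{\Gamma'})$.

We have $\operatorname{tr}\Gamma'\le\operatorname{tr}\Gamma-q^2/72$, $\det\Gamma'=(1-q)\det\Gamma$, and $\Gamma'^{-1}\succeq\Gamma^{-1}+36aa^T$. The matrix determinant lemma gives
$$\frac{\det(I+\Gamma'\Sigma_{m-1})}{\det(I+\Gamma\Sigma_{m-1})}\ge(1-q)(1+q'),\qquad\frac{\det(I+\Gamma\Sigma_m)}{\det(I+\Gamma\Sigma_{m-1})}=1+\frac{q'}{36}.$$
Apply the induction hypothesis to $\Gamma$ and $\Gamma'$, and use $e^{-q/2}(1-q)^{-1/2}\le e^{q^2/2}$. The ratio of the left side of the lemma to its right side is at most
$$\Big(1+\frac{q'}{72}\Big)\Big[\frac{35}{36}+\frac1{36}(1+q')^{-1/2}e^{-4q^2}\Big].$$
Now $(1+q')^{-1/2}e^{-4q^2}\le1-q'/2+3q'^2/8-q^2\le1-q'/2$. So the ratio is at most $(1+q'/72)(1-q'/72)\le1$.

For general $\Gamma$, truncate its eigenvalues at $1/144$ to obtain $\Gamma_0\preceq\Gamma$. This increases the left side, and
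$$\frac{\det(I+\Gamma\Sigma_m)}{\det(I+\Gamma_0\Sigma_m)}\le\frac{\det\Gamma}{\det\Gamma_0}\le e^{144\operatorname{tr}\Gamma}.\qquad∎$$

**Lemma B.3.** Let $\operatorname{Re}s>0$ and $A=\operatorname{Re}(1/s)$.

(a) $|r(s)|\le Ce^{C\varepsilon/A}$.

(b) If $\varepsilon\le A$, then $|r(s)-1|\le C\big(\varepsilon|s|+1/n+e^{-cA/\varepsilon}\big)$.

*Proof.* **A Fourier representation.** Choose $R$ with $RR^T=M$ and $R^T\Sigma R=\operatorname{diag}(\mu_j)$. Put $\gamma_j=(1/s+\mu_j)^{-1}$, so that
$$\operatorname{Re}\gamma_j>0,\qquad|\gamma_j|\le\min\{|s|,(A+\mu_j)^{-1}\}.$$
Write $\sqrt{\gamma_j}=a_j+\mathrm ib_j$ with $|b_j|<a_j$. For a standard Gaussian vector $\eta$, set
$$\xi=R\operatorname{diag}(a_j)\eta,\qquad\xi'=R\operatorname{diag}(b_j)\eta,\qquad\zeta_i=u_i^T(\xi+\mathrm i\xi').$$
Then $\sum_i\zeta_i=0$ and $\sum_i\zeta_i^2=\sum_j\gamma_j\mu_j\eta_j^2$. For real $x$, a Gaussian integral gives
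$$e^{-sx^2/2}=(1+s\mu_j)^{-1/2}\,\mathbb E\exp\big(\gamma_j\mu_j\eta_j^2/2+\mathrm i\sqrt{\gamma_j}\,\eta_jx\big).$$
Apply this to each coordinate of $R^TS$, and impose $\sum_iZ_i=0$ by Fourier inversion. With $I_n=\int_{-\pi/2}^{\pi/2}\cos^n\theta\,d\theta=\sqrt{2\pi/n}\,(1+O(1/n))$, we obtain
$$r(s)=\mathbb EF,\qquad F=\frac1{I_n}\int_{-\pi/2}^{\pi/2}\prod_ie^{\zeta_i^2/2}\cos(\theta+\zeta_i)\,d\theta .$$
By Lemma B.1,
$$|F|\le J(\xi):=\frac{e^{\xi^T\Sigma\xi/2}}{I_n}\int_{-\pi/2}^{\pi/2}\prod_i\varphi(\theta+u_i^T\xi)\,d\theta .$$

**Part (a).** We claim that, for any $\Gamma\succ0$,
$$\int J\,dN\big(0,(\Gamma^{-1}+\Sigma)^{-1}\big)\le Ce^{C\operatorname{tr}\Gamma}.\tag{4}$$
The factor $e^{\xi^T\Sigma\xi/2}$ turns this Gaussian measure into $\det(I+\Gamma\Sigma)^{1/2}N(0,\Gamma)$. Lebesgue measure on $[-\pi/2,\pi/2]$ is at most a constant times $N(0,1)$. So the left side of (4) is at most
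$$C\sqrt n\,\det(I+\Gamma\Sigma)^{1/2}\ \mathbb E\exp\Big(-\tfrac12\Big|\sum_iW_i(1,u_i)\Big|^2_{\operatorname{diag}(1,\Gamma)}\Big).$$
The outer products of the vectors $(1,u_i)$ sum to $\operatorname{diag}(n,\Sigma)$, so Lemma B.2 gives (4).

The inverse covariance $\Omega$ of $\xi$ satisfies $\Omega\succeq AM^{-1}+\Sigma$, because $a_j^2\le|\gamma_j|$. Thus (4) applies with $\Gamma=(\Omega-\Sigma)^{-1}\preceq M/A$, which proves (a).

**Part (b), large frequencies.** Fix a small absolute $c_0>0$, and let $\mathcal B$ be the event $|\xi|^2+|\xi'|^2>c_0^2$. Put $\Theta=R\operatorname{diag}(|\gamma_j|)R^T$. Markov's inequality gives $\mathbb P(\mathcal B)\le C\operatorname{tr}\Theta\le C\varepsilon|s|$.

Since $\xi'=R\operatorname{diag}(b_j/a_j)R^{-1}\xi$, we can write $|\xi|^2+|\xi'|^2=\xi^TN\xi$ with $N\succeq0$ and $\operatorname{tr}(MN)\le2\varepsilon$. For $\delta=A/(4\varepsilon)$, it follows that
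$$\Omega-\delta N\succeq\Sigma+\tfrac A2M^{-1},\qquad\det(I-\delta\Omega^{-1}N)\ge1-\delta\operatorname{tr}(\Omega^{-1}N)\ge\tfrac12 .$$
Bound $1_{\mathcal B}$ by $\exp(\delta(\xi^TN\xi-c_0^2)/2)$, and apply (4) with inverse covariance $\Omega-\delta N$. This gives $\mathbb E[|F|;\mathcal B]\le Ce^{-cA/\varepsilon}$.

**Part (b), small frequencies.** Outside $\mathcal B$, all $|\zeta_i|\le c_0$. Let $U=\sum_i|\zeta_i|^4$. For $1/2\le|\theta|\le\pi/2$, each factor in the integrand of $F$ has modulus at most $0.9$.

For $|\theta|\le1/2$, use $|\log\cos z+z^2/2|\le|z|^4/8$, valid for $|z|\le1$. The integrand is then $e^{-n\theta^2/2+E}$ with $|E|\le n\theta^4+U$. Integrating, and using $n\theta^4\le n\theta^2/4$, gives
$$|F-1|\le C(1/n+U)e^U\quad\text{outside }\mathcal B .$$
Since $\mathbb E|\zeta_i|^2=u_i^T\Theta u_i$ and $\Theta\Sigma\Theta\preceq\Theta$, Minkowski's inequality gives
$$(\mathbb EU^2)^{1/2}\le C\sum_i(u_i^T\Theta u_i)^2\le C\operatorname{tr}(\Theta\Sigma\Theta)\le C\varepsilon|s|\le C .$$

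Outside $\mathcal B$, $U$ equals $U_0=\sum_i\min\{|\zeta_i|^4,c_0^2|\zeta_i|^2\}$. Because $\sum_i|\zeta_i|^2\le|\eta|^2$, the function $\sqrt{U_0}$ is $2c_0$-Lipschitz in $\eta$. Its mean is bounded. By Gaussian concentration it exceeds its mean by $t$ with probability at most $e^{-t^2/(8c_0^2)}$. Hence $\mathbb Ee^{2U_0}\le C$ for small $c_0$, and Cauchy–Schwarz completes the proof. ∎

The next proof uses the Gram–Schmidt walk of Bansal et al. (2018), in the ridge form of Harshaw et al. (2024). The grouping of steps into phases comes from those papers. What we add is an entropy estimate with the exact Gaussian leading term.

**Lemma B.4.** $r(1)\ge e^{-C\varepsilon}$.

*Proof.* **Reduction to independent signs.** It suffices to prove that, for independent uniform signs $z_1,\dots,z_m$, vectors $|a_i|\le1$, $X=\sum_iz_ia_i$ and $\Sigma_a=\sum_ia_ia_i^T$,
$$-\log\mathbb Ee^{-|X|_M^2/2}\le\tfrac12\log\det(I+M\Sigma_a)+C\operatorname{tr}M.\tag{5}$$
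Indeed, complete randomization can be generated by choosing a uniform perfect matching and then one independent sign for each pair. Given the matching, apply (5) to the vectors $(u_i-u_j)/2$ and the matrix $4M$. The conditional covariance of $S$ has mean $\operatorname{Cov}S\preceq\Sigma+2I$. Since $K\mapsto\det(I+MK)^{-1/2}$ is convex and decreasing, and $\det(I+M\Sigma+2M)\le e^{2\varepsilon}\det(I+M\Sigma)$, Jensen's inequality gives the lemma.

**The walk.** Put $N=(M^{-1}+I)^{-1}$, so that $N\preceq M$ and $N\preceq I$. Start at $0\in[-1,1]^m$, and call a coordinate alive while it lies in $(-1,1)$. At step $t$, let the pivot $k_t$ be the smallest alive index and let $F_t$ be the set of other alive indices. Set $F_0=\{1,\dots,m\}$, and $F_t=\emptyset$ after the walk ends. Define
$$\Gamma_t=\Big(N^{-1}+\sum_{i\in F_t}a_ia_i^T\Big)^{-1},\qquad g_t=\Gamma_ta_{k_t},\qquad q_t=a_{k_t}^Tg_t\le1 .$$

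The direction $\Delta_t$ has coordinate $1$ at the pivot, $-a_i^Tg_t$ at each $i\in F_t$, and $0$ elsewhere. Move by $\delta_t\Delta_t$ to one of the two endpoints of the feasible segment in the cube, with probabilities that make $\delta_t$ centered. Then $|\delta_t|\le2$, and the walk ends at a sign vector $z$ within $m$ steps. Set $\delta_t=0$ afterwards. Direct calculation gives
$$\sum_i\Delta_{t,i}a_i=N^{-1}g_t,\qquad|\Delta_t|^2+\Big|\sum_i\Delta_{t,i}a_i\Big|_N^2=1+q_t.\tag{6}$$
For the rest of the proof, expectations refer to the walk, and $\mathcal F_t$ is its history after step $t$.

**Phases.** A phase is a maximal run of steps with the same pivot. Let $t^-$ be the last step before the phase of $t$, with $t^-=0$ in the first phase. Since $F_{t^-}\supseteq F_t\cup\{k_t\}$, the rank-one update formulas give
$$g_tg_t^T\preceq2(\Gamma_t-\Gamma_{t^-}),\qquad\log(1+q_t)\le\log\det\Gamma_t-\log\det\Gamma_{t^-}.\tag{7}$$
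For any bounded nondecreasing predictable process $H_t$, we have
$$\mathbb E\Big[\sum_{t\ge t_0}\delta_t^2(H_t-H_{t^-})\ \Big|\ \mathcal F_{t_0-1}\Big]\le\mathbb E[H_\infty-H_0\mid\mathcal F_{t_0-1}].\tag{8}$$
To see this, note that the coefficient of $H_j-H_{j-1}$ is the sum of $\delta_t^2$ over steps $t\ge\max\{j,t_0\}$ in the phase of $j$. The pivot coordinate is a martingale in $[-1,1]$ with increments $\delta_t$. So this coefficient has mean at most one given $\mathcal F_{\max\{j,t_0\}-1}$.

**Entropy.** Let $b_k$ be the value of coordinate $k$ at the first time when no smaller index is alive. At that time $z_1,\dots,z_{k-1}$ are known, and $z_k$ has conditional mean $b_k$. A sign with mean $b$ has relative entropy at most $b^2/2+b^4$ from a uniform sign. By the chain rule, and because conditioning reduces entropy, the relative entropy of $z$ from the uniform law is at most $\sum_k\mathbb E(b_k^2/2+b_k^4)$.

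The sum of $\delta_t^2$ over steps with pivot $k$ has mean $1-\mathbb Eb_k^2$. Together with (6) and orthogonality of martingale increments, this gives
$$\mathbb E|X|_N^2+\sum_k\mathbb Eb_k^2=\mathbb E\sum_t\delta_t^2q_t .$$
By the Gibbs variational inequality, the left side of (5) is at most the relative entropy plus $\frac12\mathbb E|X|_M^2$. It is therefore at most
$$\tfrac12\mathbb E\sum_t\delta_t^2q_t+\tfrac12\mathbb E|X|^2_{M-N}+\sum_k\mathbb Eb_k^4.\tag{9}$$

**The first two terms.** Take $H_t=\log\det\Gamma_t+\operatorname{tr}\Gamma_t$. By (7),
$$q_t\le\log(1+q_t)+|g_t|^2/2\le H_t-H_{t^-}.$$
So (8) bounds the first term of (9) by $\frac12\log\det(I+M\Sigma_a)+\frac12\operatorname{tr}M$.

Applying (6)–(8) in each fixed direction gives $\operatorname{Cov}X\preceq2N^{-1}$. Hence the second term is at most $\operatorname{tr}((M-N)N^{-1})=\operatorname{tr}M$.

**The fourth moments.** Fix $k$, and let $t_k\ge0$ be the last $t$ with $k\in F_t$. The process $H_t=a_k^T\Gamma_{t\wedge t_k}a_k$ is predictable and nondecreasing. The variable $b_k$ is the final value of a martingale started at zero, whose squared increments are
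$$\ell_t=\delta_t^2(a_k^Tg_t)^2\,1\{k\in F_t\}\le2\delta_t^2(H_t-H_{t^-}).$$
We use Garsia's (1973) argument for $\ell=\sum_t\ell_t$. By (8),
$$\mathbb E\Big[\sum_{j\ge t}\ell_j\ \Big|\ \mathcal F_t\Big]\le\ell_t+2\mathbb E[H_\infty\mid\mathcal F_t]\le10\,\mathbb E[H_\infty\mid\mathcal F_t].$$
Since $\ell^2\le2\sum_t\ell_t\sum_{j\ge t}\ell_j$, we get $\mathbb E\ell^2\le20\,\mathbb E[\ell H_\infty]$, and so $\mathbb E\ell^2\le400\,\mathbb EH_\infty^2$. Burkholder's inequality $\mathbb Eb_k^4\le C\,\mathbb E\ell^2$ now gives $\mathbb Eb_k^4\le C\,\mathbb E|\Gamma_{t_k}a_k|^2$.

Finally, convexity of matrix inversion gives
$$\Gamma_{t+1}-\Gamma_t\succeq\sum_{k:\,t_k=t}\Gamma_ta_ka_k^T\Gamma_t .$$
Taking traces and summing, $\sum_k|\Gamma_{t_k}a_k|^2\le\operatorname{tr}N\le\operatorname{tr}M$. This bounds the last term of (9) and proves (5). ∎

## C Inversion Lemmas for Theorem 2

The importance weights play no further role, and $w$ now denotes a complex variable. Define
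$$\nu_j=\frac{\mu_j}{1+\mu_j},\qquad m=\tfrac12\sum_j\nu_j,\qquad D=\tfrac12\sum_j\nu_j^2 .$$
For $Q=Q_S$ or $Q_G$, define the tilted measure $\Pi_S$ or $\Pi_G$ by
$$\Pi(E)=\mathbb E[e^{-Q};\,m-Q\in E]\,/\,\mathbb Ee^{-Q_G}.$$
The measure $\Pi_G$ is the law of $\sum_j\nu_j(1-g_j^2)/2$ for independent standard Gaussians $g_j$. It has mean zero and variance $D$. Writing $\hat\Pi(w)=\int e^{wx}\Pi(dx)$, for $\operatorname{Re}w>-1$ we have
$$\hat\Pi_G(w)=\chi(w):=\prod_je^{w\nu_j/2}(1+w\nu_j)^{-1/2},\qquad\hat\Pi_S(w)=\chi(w)\,r(1+w).$$

We need the following bounds, for $a\ge0$ and real $y$:
$$|\log\chi(w)-Dw^2/2|\le D|w|^3\quad(|w|\le\tfrac12),\tag{10}$$
$$\chi(a)\le e^{Da^2/2},\qquad|\chi(\mathrm iy)|\le(1+y^2)^{-D/2},\tag{11}$$
$$|\chi(a+\mathrm iy)|\le(e^{2a}/|y|)^D\quad(|y|\ge e^{2a}).\tag{12}$$
Taylor's formula and the inequality $1+y^2\nu^2\ge(1+y^2)^{\nu^2}$ give (10) and (11).

For (12), the fourth power of the modulus of one factor of $\chi$ is at most $(b+b'\nu^2)/(b+y^2\nu^2)$, where $b=1+2a\nu$ and $b'=2a^2e^{2a}$. Here $b+b'\le e^{4a}\le y^2$. The function $t\mapsto\log\frac{b+b't}{b+y^2t}$ is convex and vanishes at zero. Its value at $\nu^2$ is therefore at most $\nu^2\log(e^{4a}/y^2)$. Summing over the factors proves (12).

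The first lemma finds mass in a window that may be much shorter than the standard deviation $\sqrt D$.

**Lemma C.1.** There are absolute constants $C$ and $N\ge18$ with the following property. Let $\Pi\in\{\Pi_S,\Pi_G\}$ and $\kappa\ge1$. Suppose that $\hat\Pi(0)\ge e^{-\kappa}$, and that $|\hat\Pi(w)|\le e^\kappa|\chi(w)|$ for $|w|\le1/2$. Then
$$\sup_x\Pi([x,x+1])\le\frac{Ce^\kappa}{\sqrt{1+D}},\qquad\Pi([-N\kappa,N\kappa])\ge\frac{e^{-N\kappa}}{\sqrt{1+D}} .$$

*Proof.* Esseen's concentration inequality bounds $\Pi([x,x+1])$ by $C\int_{-1/2}^{1/2}|\hat\Pi(\mathrm iy)|\,dy$. With (11), this proves the first assertion.

Let $\lambda_0>0$ be a sufficiently small absolute constant. If $D\le\kappa/\lambda_0^3$, then (10) and Markov's inequality give
$$\Pi(|x|>N\kappa)\le2e^{\kappa+D/4-N\kappa/2}\le e^{-\kappa}/2$$
for large $N$, and we are done. So assume that $\lambda:=(\kappa/D)^{1/3}<\lambda_0$. Note that $D\lambda^2=\kappa/\lambda$.

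By (10), $R(w)=\hat\Pi(w)e^{-Dw^2/2}$ has modulus at most $e^{9\kappa}$ on $|w|\le2\lambda$. Hence
$$\Phi(w)=\sqrt{\frac D{2\pi}}\int_{-\lambda}^\lambda R(w+\mathrm iy)\,e^{-Dy^2/2}\,dy$$
is analytic, with $|\Phi|\le e^{9\kappa}$ on $|w|\le\lambda$.

**Step 1: $\Phi$ is not small at scale $\lambda^{3/2}$.** The integral $\sqrt{D/2\pi}\int_{-\lambda}^\lambda\Phi(w)e^{-Dw^2/2}dw$ is the integral of $R$ over a square against a radial Gaussian density. By the mean value property, the inscribed disc contributes $R(0)(1-e^{-\kappa/(2\lambda)})$. The rest of the square contributes at most $e^{9\kappa-\kappa/(2\lambda)}$. So the integral has modulus at least $e^{-\kappa}/2$.

The range $|w|>5\sqrt{\kappa/D}=5\lambda^{3/2}$ contributes at most $e^{9\kappa-12.5\kappa}\le e^{-\kappa}/4$. Hence some real $w_0$ with $|w_0|\le5\lambda^{3/2}$ satisfies $|\Phi(w_0)|\ge e^{-\kappa}/4\ge e^{-3\kappa}$.

**Step 2: $\Phi$ is not small at scale $\lambda^3$.** Let $E=[-\lambda^3,\lambda^3]$. Define $g(w)=\log|\zeta|$, where $w=\lambda^3(\zeta+1/\zeta)/2$ and $|\zeta|\ge1$. This function vanishes on $E$ and is harmonic elsewhere. On $|w|=\lambda$ it is at least $2\log(1/\lambda)$, whereas
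$$g(w_0)\le\log(10\lambda^{-3/2})\le\tfrac45\cdot2\log(1/\lambda).$$
The maximum principle for $\log|\Phi|$ on $\{|w|<\lambda\}\setminus E$ gives
$$-3\kappa\le\log|\Phi(w_0)|\le\tfrac15\log\max_E|\Phi|+\tfrac45\cdot9\kappa .$$
So $|\Phi(w_1)|\ge e^{-51\kappa}$ for some $w_1\in E$. Put $x_1=Dw_1$. Then $|x_1|\le\kappa$ and $Dw_1^2\le\kappa$.

**Step 3: return to $\Pi$.** Let $J=\lceil\kappa\rceil$. Let $\hat k$ be the convolution of $1_{[-3/8,3/8]}$ with $J$ uniform densities on $[-\frac1{8J},\frac1{8J}]$. It equals one on $[-1/4,1/4]$, vanishes outside $[-1/2,1/2]$, and takes values in $[0,1]$. Its inverse Fourier transform satisfies
$$|k(t)|\le\min\{1,\ |t|^{-1}(8J/|t|)^J\}.$$
Fourier inversion gives
$$\sqrt{2\pi D}\int k(x_1-x)\,\Pi(dx)=\sqrt{\frac D{2\pi}}\int\hat k(y)\hat\Pi(\mathrm iy)e^{-\mathrm iyx_1}dy.\tag{13}$$
By (11), the range $|y|>\lambda$ contributes at most $Ce^{\kappa-\kappa/(3\lambda)}$. On $|y|\le\lambda$, the integrand is $R(z)e^{D(z-w_1)^2/2-Dw_1^2/2}$ at $z=\mathrm iy$. Shift this segment to $\operatorname{Re}z=w_1$. On the two horizontal edges, the integrand has modulus at most $e^{9\kappa-\kappa/(2\lambda)}$. Thus (13) equals
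$$\Phi(w_1)e^{-Dw_1^2/2}+O\big(e^{9\kappa-\kappa/(3\lambda)}\big),$$
which has modulus at least $e^{-53\kappa}$ when $\lambda_0$ is small.

By the first assertion and the decay of $k$, the range $|x|>N\kappa$ contributes at most $Ce^\kappa(16/(N-1))^\kappa$ to the left side of (13). For large $N$ this is at most $e^{-53\kappa}/2$. Since $|k|\le1$, the second assertion follows. ∎

Put $N_1=N+1$ and $f(x)=x_+e^{-x}$. When $\varepsilon$ is small, we need an error proportional to $\varepsilon$.

**Lemma C.2.** For every $D_0>0$ there are $\varepsilon_0>0$ and $C$, depending only on $D_0$, such that $D\ge D_0$ and $\varepsilon\le\varepsilon_0$ imply
$$\Big|\int f(x+N_1)\,(\Pi_S-\Pi_G)(dx)\Big|\le\frac{C\varepsilon}{\sqrt D}.$$

*Proof.* We follow Esseen's smoothing method, with a shifted contour. Choose $\eta>0$ with $\eta(N_1/D_0+2)\le1/8$. Put
$$K=c_1/\sqrt\varepsilon,\qquad L=\eta\log K,$$
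where $c_1\le1$ is small in terms of $\eta$. We choose $\varepsilon_0$ last, so that $K$ is as large as needed. Since $2D\le\operatorname{tr}(M\Sigma)\le n\varepsilon$, we have $1/n\le C\varepsilon$.

**Step 1: one-sided approximations.** For $j=2,4$, let $k_j$ be the convolution of $(1+|x|)^{-j}$ with a fixed even Schwartz probability density whose Fourier transform is supported in $[-1,1]$. Then $k_j(x)\asymp(1+|x|)^{-j}$.

Let $k$ be the probability density proportional to $Kk_4(Kx)e^{-Kx^2/(2D)}$. Its normalizing factor is of order one, since $KD\ge1$. The function $e_k(x)=\int(t-|x|)_+k(t)\,dt$ satisfies $e_k''=k-\delta_0$ and
$$0\le e_k(x)\le g(x):=CK^{-1}k_2(Kx)e^{-Kx^2/(2D)}.$$
Also $|f''|\le\omega:=\delta_0+(x+2)e^{-x}1_{x>0}\,dx$ as measures. Since $f*k-f=f''*e_k$, the functions
$$f_\pm=f*k\pm\omega*g$$
satisfy $f_-\le f\le f_+$.

Let $F_\pm(w)=\int f_\pm(x)e^{-wx}dx$, which is analytic for $\operatorname{Re}w>-1$. Each of $k$ and $K^2g$ is a Gaussian times a function whose Fourier transform is bounded and supported in $[-K,K]$. Their transforms at $w$ therefore have modulus at most $C\sqrt{D/K}\int_{-K}^K|e^{D(w-\mathrm it)^2/(2K)}|\,dt$. For $w=a+\mathrm iy$ with $a\ge0$, this gives
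$$|F_\pm(w)|\le C\big(|1+w|^{-2}+K^{-2}\big)\exp\Big(\frac{D\,[a^2-(|y|-K)_+^2]}{2K}\Big).\tag{14}$$

**Step 2: the cost of smoothing.** By Lemma C.1, $\Pi_G$ gives mass at most $C/\sqrt D$ to every unit interval. We claim that its density is also at most $C/\sqrt D$ on $|x+N_1|\le1$. For $D\ge2$, this follows from (11) and Fourier inversion.

For $D<2$, note that $\Pi_G$ is a reflected and shifted convolution of gamma laws, so it is self-decomposable. Every self-decomposable law is unimodal (Yamazato, 1978). The mode of a unimodal law lies within $\sqrt3$ standard deviations of its mean (Johnson and Rogers, 1951). The interval in question is thus at distance at least one from the mode, so the density there is at most one.

Now $\int g\le CK^{-2}$, and $g(x)\le CK^{-3}x^{-2}$ for $|x|\ge1$. Use the density bound for the atom of $\omega$ on $|x+N_1|\le1$, and the unit-interval bound for everything else. This yields
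$$\int(f_+-f_-)(x+N_1)\,\Pi_G(dx)\le\frac{CK^{-2}}{\sqrt D}\le\frac{C\varepsilon}{\sqrt D}.\tag{15}$$

**Step 3: the contour integral.** Write $s=1+w$. By Fourier inversion,
$$\int f_\pm(x+N_1)(\Pi_S-\Pi_G)(dx)=\frac1{2\pi\mathrm i}\int_{\mathrm i\mathbb R}F_\pm(w)e^{N_1w}\chi(w)\,(r(s)-1)\,dw .$$
Keep the segment $|y|\le\sqrt K$ on the imaginary axis. Move the rest to $\operatorname{Re}w=L$, with horizontal connecting segments at $y=\pm\sqrt K$. The decay in (14) justifies this.

On the central and horizontal segments, $A=\operatorname{Re}(1/s)\ge1/(2K)$, so $A/\varepsilon\ge K/2$. On the shifted lines with $|y|\le2K$, we have $A\ge L/(5K^2)$, so $A/\varepsilon\ge\eta\log K/(5c_1^2)$. For small $c_1$ and large $K$, both cases give $A\ge\varepsilon$ and $e^{-cA/\varepsilon}\le K^{-2}$. Lemma B.3(b) and (14) therefore give, on all of the contour with $|y|\le2K$,
$$|F_\pm(w)(r(s)-1)|\le C\varepsilon|s|^{-1}e^{Da^2/(2K)}.$$

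By (11), the central segment contributes at most
$$C\varepsilon\int(1+y^2)^{-(1+D)/2}dy\le C\varepsilon/\sqrt D .$$

On the remaining parts with $|y|\le2K$, (12) and the choice of $\eta$ give
$$|e^{N_1w}\chi(w)|\,e^{Da^2/(2K)}\le K^{\eta N_1}\big(K^{2\eta-1/2}e^{L^2/(2K)}\big)^D\le K^{-D/4}.$$
These parts contribute at most $C\varepsilon K^{-D/4}\log K\le C\varepsilon/D$.

For $|y|>2K$, Lemma B.3(a) and (11) give
$$|\chi(w)(r(s)-1)|\le\hat\Pi_S(L)+\hat\Pi_G(L)\le Ce^{DL^2/2}.$$
By (14), this range contributes at most $CD^{-1}\exp(N_1L+DL^2-DK/2)\le C\varepsilon/D$.

Since $f_-\le f\le f_+$ and both measures are positive, these bounds and (15) prove the lemma. ∎

## D Proof of Theorem 2(a)

Let $H_S(t)=\mathbb E(t-Q_S)_+$ and $H_G(t)=\mathbb E(t-Q_G)_+$. Put $\Lambda=e^m\,\mathbb Ee^{-Q_G}$. For either form, $m-Q$ has law $\Lambda e^{-x}\Pi(dx)$, so
$$H(m+b)=\Lambda e^b\int f(x+b)\,\Pi(dx).\tag{16}$$

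**Step 1: comparison at one point.** Let $D_0=\alpha_0/8$. We show that, if $D\ge D_0$ and $t=m+N_1$, then for a constant $C_1\ge1$,
$$H_S(t-C_1\varepsilon)\le H_G(t+C_1\varepsilon),\qquad H_G(t-C_1\varepsilon)\le H_S(t+C_1\varepsilon).\tag{17}$$

First suppose that $\varepsilon$ is below a sufficiently small constant. Lemma C.2 and (16) give $|H_S(t)-H_G(t)|\le C\varepsilon\Lambda/\sqrt D$. By Lemma C.1 with $\kappa=1$, the slope of $H_G$ on $[t-1,\infty)$ is at least
$$\mathbb P(Q_G\le m+N)\ge\Lambda e^{-N}\Pi_G([-N,N])\ge c\Lambda/\sqrt D .$$
Hence $H_G(t-C\varepsilon)\le H_S(t)\le H_G(t+C\varepsilon)$, which implies (17).

Otherwise $\varepsilon\ge c$. For $|w|\le1/2$ we have $\operatorname{Re}(1/(1+w))\ge2/3$. So Lemmas B.3(a) and B.4 show that both tilted measures satisfy the hypotheses of Lemma C.1, with a common $\kappa$ such that $1\le\kappa\le C\varepsilon$. By (16), both functions $H$ satisfy
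$$H(m-b)\le\frac{C\Lambda e^{\kappa-b}}{\sqrt{1+D}},\qquad H(m+N\kappa+1)\ge\frac{\Lambda e^{-2N\kappa}}{\sqrt{1+D}} .$$
Taking $b$ to be a large constant multiple of $\kappa$ proves (17) in this case too.

**Step 2: comparison throughout the lower range.** Let $\varsigma$ be the standard deviation of $Q_G$, and put $t^*=\mathbb EQ_G+\varsigma/\sqrt{\alpha_0}$.

We first check that $m+N_1\le t^*$ implies $D\ge D_0$. This is clear if $D>1/8$. Otherwise all $\nu_j\le1/2$, so $\mu_j\le2\nu_j$. Then $\varsigma^2\le4D$ and $\mathbb EQ_G-m\le2D$. Hence $1\le N_1-2D\le2\sqrt{D/\alpha_0}$, as required.

Now apply this observation and Step 1 to $\sigma M$, for $\sigma>0$. Both quadratic forms, $\varepsilon$ and $t^*$ scale by $\sigma$. We conclude that (17) holds for the original forms at
$$t_\sigma=\frac12\sum_j\frac{\mu_j}{1+\sigma\mu_j}+\frac{N_1}\sigma$$
whenever $t_\sigma\le t^*$. As $\sigma$ varies, $t_\sigma$ takes every positive value. For $t\le0$, (17) is trivial. Therefore
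$$H_S(t-2C_1\varepsilon)\le H_G(t),\qquad H_G(t-2C_1\varepsilon)\le H_S(t)\qquad\text{for all }t\le t^*+C_1\varepsilon.\tag{18}$$

**Step 3: conclusion.** By Cantelli's inequality, the $p$-quantile of $Q_G$ is at most $\mathbb EQ_G+\varsigma\sqrt{p/(1-p)}\le t^*$. Evaluating (1) at this quantile and using (18) gives
$$T_p(Q_G)\le T_p(Q_S)+2C_1\varepsilon .$$

In the other direction, (18) gives $t-H_S(t)/p\le T_p(Q_G)+2C_1\varepsilon$ for all $t\le t^*+C_1\varepsilon$. For larger $t$, use $H_S(t)\ge t-\mathbb EQ_S$ and $\mathbb EQ_S=\frac n{n-1}\mathbb EQ_G\le\mathbb EQ_G+\varepsilon$. These give
$$t-\frac{H_S(t)}p\le\mathbb EQ_S-\frac{1-p}p\cdot\frac\varsigma{\sqrt{\alpha_0}}\le\varepsilon+\mathbb EQ_G-\varsigma\sqrt{\frac{1-p}p}\le\varepsilon+T_p(Q_G).$$
The last step is Cauchy–Schwarz in (1), since $\operatorname{var}\rho\le p(1-p)$.

Taking the supremum over $t$ gives $T_p(Q_S)\le T_p(Q_G)+2C_1\varepsilon$. Since $\varepsilon=\operatorname{tr}M$, Theorem 2(a) follows. ∎
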